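# A Short Proof of the Distance Threshold for Learning Lexicographic Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dombi, Imreh and Vincze proved that, with at least 8 criteria, a sample whose pairwise Hamming distances are below 4 cannot determine the importance order of a lexicographic decision. They also proved that suitable samples with distances at most 4 do determine it, and that all samples with this restriction have $O(n^2)$ distinct vectors, where $n$ is the number of criteria. We derive the lower bound and the size bound from one form of the triangle inequality, without case analysis. The argument replaces 8 by 7, which is best possible.

*Keywords:* Multiple criteria analysis, Lexicographic order, Learning, Hamming distance

## 1 Introduction

A lexicographic decision maker ranks the criteria, and compares two alternatives by the most important criterion on which they differ (see Fishburn 1974 for a survey). Learning such a rule means recovering the ranking from observed decisions. Schmitt and Martignon (2006) showed that finding a best fitting ranking is NP-hard. Yaman *et al.* (2008) predict decisions by a vote among consistent rankings, and Booth *et al.* (2010) study models in which importance is conditional.

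Dombi, Imreh and Vincze (2007) asked how similar the observations can be while still determining the ranking. Their main result, contained in their Theorems 2 and 3 and Corollary 1, identifies Hamming distance 4 as the threshold for at least 8 criteria. Their proof, the only one known to us, excludes the distances 1, 2 and 3 by three separate arguments, and then bounds the sample size in three further cases.

Here the three exclusion arguments are replaced by one recurrence,
$$2D_m\ge D_{m-2}+4,$$
whose fixed point is the threshold 4. The inequality behind the recurrence also bounds the sample size in a single step. Three ideas are taken from the original proof: looking at vectors which separate neighboring criteria, counting relative to a distant pair of vectors, and using pairwise comparisons to attain distance 4. Our contribution is the recurrence, the unified argument, and the sharp bounds on the number of criteria. No earlier result is assumed.

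The model is as follows. There are $n\ge2$ criteria with an unknown linear importance order. An *exchange value (EV) vector* is a nonzero vector $v\in\{-1,0,1\}^n$, recording which criteria become worse, stay the same, or become better. The most important criterion $j$ with $v(j)\ne0$ *decides* $v$, and the *value* of $v$ is $v(j)$. For example, if the second criterion is the most important, then $(1,-1,0)$ has value $-1$. The zero vector is omitted because it says nothing about the order.

A *sample* is a finite nonempty sequence of EV vectors, each labelled $+1$ or $-1$. An order is *consistent* with the sample if every label equals the value of its vector. The sample *determines the order* if exactly one order is consistent with it. The *distance* $d(a,b)$ counts the coordinates in which $a$ and $b$ differ, and the *diameter* of a sample is the largest distance between its vectors. Dombi *et al.* call a sample of diameter at most $k$ *strongly $k$-distance restricted*.

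Section 2 shows how to recover the order from a sample. Section 3 proves the distance threshold and the size bound. These two proofs do not depend on Section 2.

## 2 Evaluating a sample

For completeness we restate the algorithm SamEv of Dombi *et al.* and give a short proof of its correctness. Greedy arguments of this kind are well known; see Rivest (1987) for decision lists, and Wilson and George (2017) for lexicographic models.

Let $R$ be a set of criteria. Call $j\in R$ a *candidate* of $R$ if there is no sample vector $v$ which is zero outside $R$ and has $v(j)$ opposite to its label.

**Algorithm**

```
R := the set of all criteria
while R is not empty do
    if R has no candidate then stop with "inconsistent"
    if R has several candidates then note "insufficient"
    list any candidate as the next most important criterion
    remove it from R
endwhile
```

Each round needs one pass through the sample, so a sample of length $\ell$ takes $O(n^2\ell)$ steps.

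**Theorem 1** *The algorithm stops with "inconsistent" exactly when no order is consistent with the sample. Otherwise it lists a consistent order, and it notes "insufficient" exactly when there is another one.*

**Proof:** An order is consistent if and only if each criterion is a candidate of the set formed by itself and the less important criteria. Hence the consistent orders are precisely the outputs of the completed runs. If a consistent order exists, then no run gets stuck, since the member of $R$ which that order ranks highest is a candidate. Every choice of a candidate then extends to a consistent order, so the order is unique exactly when the run never has a choice. ∎

## 3 Strongly distance restricted samples

We use the following standard refinement of the triangle inequality. If $x$ differs from $a$ in $r$ of the coordinates where $a$ and $b$ agree, then
$$d(x,a)+d(x,b)\ \ge\ d(a,b)+2r. \tag{1}$$
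Indeed, each of these $r$ coordinates contributes 2 to the left side, and each coordinate where $a$ and $b$ differ contributes at least 1.

### 3.1 The distance threshold

Dombi *et al.* proved the next theorem with $n\ge4,6,8$ in place of $n\ge4,5,7$.

**Theorem 2** *A sample which determines the order has diameter at least 2 if $n\ge4$, at least 3 if $n\ge5$, and at least 4 if $n\ge7$. For every $n$, every order is determined by some sample of diameter at most 4.*

**Proof:** Take a sample which determines the order, and number the criteria $1,\dots,n$ from the least to the most important. For $2\le m\le n$, swapping $m-1$ and $m$ in the order must change the value of some sample vector $w_m$. This vector is zero at all criteria above $m$ and nonzero at both $m-1$ and $m$, since otherwise the same criterion would decide it in both orders.

Let $D_m$ be the diameter of $\{w_2,\dots,w_m\}$. For $4\le m\le n$, choose $a,b\in\{w_2,\dots,w_{m-2}\}$, possibly equal, at distance $D_{m-2}$. Both are zero at $m-1$ and $m$, where $w_m$ is nonzero. Thus (1) with $x=w_m$ gives
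$$2D_m\ \ge\ D_{m-2}+4. \tag{2}$$
We have $D_2=0$, and $D_3\ge1$ because $w_2(3)=0\ne w_3(3)$. As distances are integers, (2) yields $D_4\ge2$, $D_5\ge3$ and $D_7\ge4$, whenever the index is at most $n$.

For the last statement take the vectors $e_i-e_j$ with $i<j$, where $e_i$ is the $i$-th unit vector, and label them by their values. The label of $e_i-e_j$ tells which of $i$ and $j$ is more important, so the order is determined. Each vector has two nonzero entries, so the diameter is at most 4. ∎

**Example:** The bounds on $n$ cannot be lowered. Consider the following vectors, where $\pm$ stands for $\pm1$, and label each by its leftmost nonzero entry.

| criterion | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|
| $w_2$ | 0 | 0 | 0 | 0 | + | − |
| $w_3$ | 0 | 0 | 0 | − | + | − |
| $w_4$ | 0 | 0 | + | − | + | − |
| $w_5$ | 0 | − | + | − | + | − |
| $w_6$ | + | − | 0 | − | + | − |

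For $n\le6$ take $w_2,\dots,w_n$, restricted to the criteria $1,\dots,n$. For $m\le n$ the only candidate of $\{1,\dots,m\}$ is $m$, since $w_{j+1}$ rules out each $j<m$. By Theorem 1 this sample determines the order. We have $d(w_i,w_j)=|i-j|$ for $i,j\le5$, and the distances from $w_6$ to $w_2,\dots,w_5$ are $3,2,3,2$. So for $n=2,3,4,5,6$ the diameters are $0,1,2,3,3$.

### 3.2 The size of the sample

Next we bound how many different vectors an adversary can present while keeping the diameter at most 4.

**Theorem 3** *A sample of diameter at most 4 contains at most $81(2n^2+1)$ distinct vectors.*

**Proof:** Let $k\le4$ be the diameter, and fix sample vectors $a,b$ at distance $k$. For any sample vector $x$, inequality (1) gives $2k\ge k+2r$, so $r\le2$. Thus $x$ is obtained from $a$ by choosing the $k$ entries where $a$ and $b$ differ and changing at most two other entries. The number of possibilities is at most
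$$3^4\left(1+2n+4\binom n2\right)=81(2n^2+1).\qquad ∎$$

Theorems 1 and 3 together give the polynomial learnability statement.

**Corollary 1** *A sample of diameter at most 4 without repeated vectors has length $O(n^2)$. In $O(n^4)$ steps one can decide whether it determines the order, and find the order if it does.*

**Remark:** The exponent in Theorem 3 is best possible, as the $2n^2$ EV vectors with at most two nonzero entries show. We have not optimized the constant. The exact maximum size of a set of given Hamming diameter was found by Ahlswede and Khachatrian (1998), whose much deeper theorem is not needed here.

## 4 Summary and open questions

Applied to vectors which separate neighboring criteria, inequality (1) gives the distance threshold. Applied to a farthest pair of the sample, it gives the quadratic size bound. The proof of Theorem 2 and the example also settle the least diameter of a sample which determines the order:

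| number of criteria | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| least diameter | 0 | 1 | 2 | 3 | 3 | 4 |

We have not addressed the question of Dombi *et al.* about the structure of maximal samples which fail to determine the order. One may also ask whether a recurrence like (2) gives the least diameter for the conditional models of Booth *et al.* (2010).
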